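# Sharp Width Thresholds for Observation Noise and Initialization in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvo-Ordoñez et al. (2025) show that a shifted network of width $n$, trained with a penalty on its distance to initialization, returns a Gaussian process posterior mean with observation noise $\beta$, up to an error $\tilde O(n^{-1/2})$. For $N$ observations and $\kappa=N/\beta$, their proof requires $n\gg\kappa^6$. We determine, up to logarithms, how far this can be improved under their assumptions on the activation. The answer depends on the initialization. (i) If the biases may start at zero, the worst-case test error is $\kappa^{3/2}/\sqrt n$, and an ELU network attains it on two observations. (ii) If the hidden biases are random, it is $\kappa^{5/2}/n$, and a small perturbation of softplus attains it on eight observations. The critical widths are therefore $\kappa^3$ and $\kappa^{5/2}$. The upper bounds hold at every fixed depth, with no condition on the spectrum of the kernel. The lower bounds need only one hidden layer.

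## 1 Introduction

Training a very wide network amounts to regression with its Neural Tangent Kernel (NTK) (Jacot et al., 2018; Lee et al., 2019). Calvo-Ordoñez et al. (2025) turn this into a method for Gaussian process (GP) inference. The penalty of Hu et al. (2020) supplies the observation noise, and a shift of the output supplies the prior mean. One training run then replaces the inversion of a kernel matrix.

Their guarantee fixes the data and lets the width grow. Kernel inversion is expensive when the data set is large, so the value of the method depends on how fast the width must grow with the data. Repeating every observation has the same effect as lowering the noise, and the relevant quantity is the total precision $\kappa=N/\beta$.

We find the optimal dependence on $\kappa$. Our contributions are:

- We bound the test error by $\tilde O(\kappa^{3/2}/\sqrt n)$ for any choice of bias variances.
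- We show that an ELU network with zero initial biases attains this bound. In particular, the rate $n^{-1/2}$ cannot be improved in general.
- We prove that random hidden biases reduce the error to $\tilde O(\kappa^{5/2}/n)$ at every depth, without assuming a third derivative of the activation.
- We construct a matching example from a resonance between four pairs of inputs.

## 2 Preliminaries

**Network.** We use the NTK parametrization with $L$ hidden layers of width $n$:

$$
h^1=W^1x+b^1,\qquad x^l=\phi(h^l),\qquad h^{l+1}=n^{-1/2}W^{l+1}x^l+b^{l+1},\qquad f(x,\theta)=h^{L+1}\in\mathbb R .
$$

Both $\phi$ and $\phi'$ are Lipschitz. We write $a$ for the output weights $W^{L+1}$. All weights and biases are trained. They are initialized as independent centered Gaussians, with fixed variances $\sigma_{w,l}^2>0$ and $\sigma_{b,l}^2\ge0$.

We write $|\cdot|$ for the Euclidean or Frobenius norm. Inputs lie in the unit ball of $\mathbb R^d$. The usual factor $d^{-1/2}$ is absorbed into $x$, and all our examples have $|x|\le d^{-1/2}$.

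**Training.** Given a prior mean $m$ and data $(\mathbf x,\mathbf y)$ with $|y_i-m(x_i)|\le1$, the shifted network and its loss are

$$
\tilde f(x,\theta)=f(x,\theta)-f(x,\theta_0)+m(x),\qquad
\mathcal L^\beta(\theta)=\tfrac12|\tilde f(\mathbf x,\theta)-\mathbf y|^2+\tfrac\beta2|\theta-\theta_0|^2 .
$$

We call $\theta$ *trained* if $\nabla\mathcal L^\beta(\theta)=0$ and $\mathcal L^\beta(\theta)\le\mathcal L^\beta(\theta_0)$. Every global minimizer is trained. So is every limit point of gradient flow from $\theta_0$, or of gradient descent with small enough steps. Our upper and lower bounds apply to all trained points.

**Posterior mean.** Let $J\in\mathbb R^{N\times\dim\theta}$ be the Jacobian of $f(\mathbf x,\cdot)$ at $\theta_0$, and let $\hat\Theta_{x,x'}=\nabla f(x,\theta_0)\cdot\nabla f(x',\theta_0)$. The target is

$$
\mu(x')=m(x')+\hat\Theta_{x',\mathbf x}(\hat\Theta_{\mathbf x,\mathbf x}+\beta I)^{-1}(\mathbf y-m(\mathbf x)).
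$$

This is the prediction of the linearized shifted network at its optimum $\theta^{\rm lin}_\infty$.

We fix a test input $x'$ and assume throughout that $\kappa=N/\beta\ge1$ and $n\ge\max(N,\kappa^2,2)$. Constants in the upper bounds depend only on $L$, $d$, the variances, bounds on $|\phi(0)|$ and the two Lipschitz constants, and the failure probability.

## 3 Motivation

Theorem 4.3 of Calvo-Ordoñez et al. (2025) bounds the prediction error by $C_2(\log n)^c/\sqrt n$. Their constants $K$ and $R_0$ are of order $\sqrt N$. Without a lower bound on the spectrum of the kernel, their proof gives $C_2$ of order $\kappa^3$. This leaves open both the exponent of $n$ and the exponent of $\kappa$.

> **Main Research Question.** How wide must a shifted network be, as a function of $\kappa=N/\beta$, to return the posterior mean on every data set?

Sections 4 and 5 give the following answer, up to logarithms.

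| Setting | Test error | Required width |
|---|---|---|
| Proof of Calvo-Ordoñez et al. | $\kappa^3/\sqrt n$ | $\kappa^6$ |
| Arbitrary bias variances (sharp) | $\kappa^{3/2}/\sqrt n$ | $\kappa^3$ |
| Positive hidden bias variances (sharp) | $\kappa^{5/2}/n$ | $\kappa^{5/2}$ |

## 4 Observation Noise under Arbitrary Bias Initialization

### 4.1 Closeness to the Posterior Mean

**Theorem 4.1.** *Let $\delta_0>0$. There are $C,c$ such that, with probability at least $1-\delta_0$, every trained $\theta$ satisfies*

$$
N^{-1/2}|\tilde f(\mathbf x,\theta)-\mu(\mathbf x)|\le C(\log n)^c\frac{\kappa}{\sqrt n},
$$

$$
|\theta-\theta^{\rm lin}_\infty|+|\tilde f(x',\theta)-\mu(x')|\le C(\log n)^c\frac{\kappa^{3/2}}{\sqrt n}.
$$

The proof is in Appendix B. It compares the stationarity equations of the two models and does not need the loss to be convex.

### 4.2 Two Observations That Require Cubic Width

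Let ELU be the activation equal to $z$ for $z\ge0$ and to $e^z-1$ for $z<0$.

**Theorem 4.2.** *Take $L=d=1$, the ELU activation, unit weight variances and $\sigma_{b,1}=0$. Let*

$$
m=0,\qquad \mathbf x=(0,\ell),\qquad \mathbf y=(0,1),\qquad \beta=\ell^2 .
$$

*There are absolute constants $x',\ell_0\in(0,1]$ and $c,C>0$ with the following property. Let $n\to\infty$, with $\ell\le\ell_0$ fixed or varying and $n\ge\kappa^2(\log n)^C$. With probability tending to one, every trained $\theta$ satisfies*

$$
|\tilde f(\ell,\theta)-\mu(\ell)|\ge c\frac{\kappa}{\sqrt n},\qquad
\min\big\{|\theta-\theta^{\rm lin}_\infty|,\ |\tilde f(x',\theta)-\mu(x')|\big\}\ge c\frac{\kappa^{3/2}}{\sqrt n}.
$$

All three estimates of Theorem 4.1 are thus sharp. The proof is in Appendix C. At the input $0$, every neuron starts at the jump of $\phi''$. Neurons with opposite output weights move to opposite sides of the jump, so their second-order errors do not cancel. Extrapolation from two nearby inputs then multiplies the error by $1/\ell\asymp\sqrt\kappa$.

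## 5 Random Biases and the Exponent 5/2

### 5.1 Cancellation of the Leading Error

**Theorem 5.1.** *Suppose that $\sigma_{b,l}>0$ for $1\le l\le L$, and let $\delta_0>0$. There are $C,c$ such that, with probability at least $1-\delta_0$, every trained $\theta$ satisfies*

$$
|\tilde f(x',\theta)-\mu(x')|\le C(\log n)^c\frac{\kappa^{5/2}}{n}.
$$

The proof is in Appendix D. We split the leading error into two parts. The first is odd in the output weights, and it concentrates around zero. This uses the shift, which removes the initial output from the regression problem. The second part would be small by Taylor's theorem if $\phi'''$ were bounded. We write it instead as a Gaussian divergence in the biases.

### 5.2 A Resonance That Attains the Bound

Let $\phi_0$ be smooth, with bounded derivatives of every positive order. For independent standard normals $b,w_1,w_3$, put $z=b+w_1/4$ and $z'=b+w_3/2$, and assume

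$$
K_*:=\mathbb E\big[\phi_0'(z)\phi_0'(z')+\tfrac12\phi_0''(z)\phi_0''(z')\big]>0. \tag{1}
$$

Softplus satisfies (1), since it is increasing and convex.

**Theorem 5.2.** *Take $L=1$, $d=3$ and unit variances. Fix $\varepsilon\in(0,1]$ and let*

$$
\phi(z)=\phi_0(z)+\varepsilon\ell^2\cos(z/\ell).
$$

*Let $c_r=\frac14(\cos\frac{r\pi}2,\sin\frac{r\pi}2)$ for $r=1,\dots,4$. Use the eight inputs $(c_r,\pm\ell)$ with labels $\pm1$, and set $m=0$, $\beta=8\ell^2$ and $x'=(0,0,\frac12)$.*

*There are $c,C>0$ such that, as $\ell\to0$ with $\kappa^2(\log\kappa)^C\le n=o(\kappa^3)$, with probability tending to one every trained $\theta$ satisfies*

$$
\mu(x')-\tilde f(x',\theta)\ge c\,\frac{\kappa^{5/2}}n .
$$

*The same holds if $\mu$ is computed with the analytical NTK.*

The Lipschitz constants of $\phi$ and $\phi'$ are bounded independently of $\ell$, so this matches Theorem 5.1. The proof is in Appendix E. Each pair of inputs excites a wave in the parameter space of a neuron. The four wave vectors satisfy $k_1+k_3=k_2+k_4$, so any three waves combine to produce the fourth. This interaction survives the averaging over neurons.

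The dependence of the activation on $\ell$ can be removed.

**Corollary 5.3.** *There are a single $C^2$ activation, arbitrarily close to softplus in the uniform $C^2$ norm, and data sets with $\kappa\to\infty$, such that at width $n=\lfloor\kappa^{5/2}/\log\kappa\rfloor$ the smallest test error of a trained network tends to infinity in probability.*

**Remark 5.4.** The examples do not require small $\beta$. Repeating each observation $M$ times and replacing $\beta$ by $M\beta$ multiplies the loss by $M$. Both lower bounds therefore hold at any fixed noise level as $N\to\infty$. The repeated inputs can also be made distinct (Appendix F).

## 6 Related Work

**Regularized linearization.** The setting is that of Calvo-Ordoñez et al. (2025). Plenk et al. (2026) obtain the same rate $(\log n)^c/\sqrt n$ for classification. Lee et al. (2020) give sufficient widths for regularized networks to match kernel ridge regression. Nguyen and Mücke (2023) and Zhou et al. (2026) give sufficient widths for optimal statistical risk, which is a different criterion from reproducing the posterior mean at a given point.

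**Tight conditions for lazy training.** The closest lower bound is due to Boix-Adserà and Littwin (2023), who sharpen a result of Chizat et al. (2019). They bound the error on the training data at time $T$ by $O(T/\sqrt n)$, and show tightness for a rescaled one-parameter quadratic model. The first inequality of Theorem 4.1 is the regularized analogue, with $\kappa$ in place of $T$. Our lower bounds concern randomly initialized networks, and they show that test predictions require strictly larger exponents.

**Finite-width corrections.** Corrections of order $1/n$ for smoother activations appear in Dyer and Gur-Ari (2020) and Huang and Yau (2020). Cancellation by sign symmetry is familiar from that literature and from Bai and Lee (2020). Theorem 5.1 needs only a Lipschitz derivative and has the optimal dependence on $\kappa$. Our estimates at initialization follow Lee et al. (2019) and Liu et al. (2020). The density formula in Appendix E is the Monge–Ampère equation of optimal transport (Villani, 2003).

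## 7 Conclusion and Future Work

For Lipschitz activations with Lipschitz derivative, the worst-case width needed to compute the posterior mean is $(N/\beta)^3$, up to logarithms. Random hidden biases lower it to $(N/\beta)^{5/2}$.

These results concern absolute error at the end of training. In our examples the labels are unlikely under the prior. The posterior mean at the test point is of order $\sqrt\kappa$, while the posterior standard deviation is $O(1)$. Particular analytic activations or well-specified data may need less width, and our lower bounds do not address those cases.

## A Estimates at Initialization

Replacing $\mathbf y$ by $\mathbf y-m(\mathbf x)$, we assume $m=0$. Put

$$
\tau=\kappa/\sqrt n\le1,\qquad \mathcal X=\{x_1,\dots,x_N,x'\}.
$$

Quantities without a parameter argument are evaluated at $\theta_0$. Products of vectors are coordinatewise, and a dot denotes the inner product. The symbols $D$ and $\nabla$ refer to the parameters, and $\partial$ denotes a derivative with respect to $\theta_0$ in an arbitrary unit direction.

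For each input, define the backward pass by

$$
\rho^{L+1}=1,\qquad g^l=n^{-1/2}(W^{l+1})^\top\rho^{l+1},\qquad \rho^l=\phi'(h^l)g^l .
$$

The blocks of $\nabla f$ are $\rho^l$, $\rho^1x^\top$ and $n^{-1/2}\rho^{l+1}(x^l)^\top$.

Let $\Lambda\ge1$ be the least number such that, for all $1\le l\le L$ and $x,\bar x\in\mathcal X$,

$$
\|W^{l+1}\|_{\rm op},\ |x^l|\le\Lambda\sqrt n,\qquad |b^l|_\infty\le\Lambda,\qquad
|g^l(x)|_\infty,\ |Dh^l(x)\nabla f(\bar x)|_\infty\le\frac{\Lambda}{\sqrt n}.
$$

We write $X\lesssim Y$ for $X\le C\Lambda^CY$. These inequalities hold for every $\theta_0$, or almost every $\theta_0$ when they involve $\partial$.

**Lemma A.1.** *For each $k$, $\mathbb E\Lambda^k\le C_k(\log n)^{k/2}$.*

*Proof.* The operator norms of the weights and the Euclidean norms of the biases, divided by $\sqrt n$, have bounded moments. The quantities $|x^l|/\sqrt n$ and $\|Dh^l\|_{\rm op}$ are bounded by polynomials in those of the hidden layers.

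Both $g^l(x)$ and

$$
Dh^l(x)\nabla f(\bar x)=n^{-1/2}Dh^l(x)\,Dx^L(\bar x)^\top a
$$

have the form $n^{-1/2}Ma$. Here $M$ depends only on the hidden parameters, and $\|M\|_{\rm op}$ is bounded by such a polynomial. Given the hidden parameters, the entries of $Ma$ are Gaussian with variance at most $C\|M\|_{\rm op}^2$. Since $N\le n$, there are $O(n^3)$ entries in total. The moment bound for Gaussian maxima applies to them and to the biases. ∎

**Lemma A.2.** *Let $x\in\mathcal X$ and $|\Delta|\le\sqrt n$. At $\theta_0+\Delta$, we have $\|Dh^l\|_{\rm op},|\rho^l|,|\nabla f|\lesssim1$. Each of $g^l$, $\rho^l$ and $\nabla f$ differs from its value at $\theta_0$ by $\lesssim|\Delta|/\sqrt n$. In particular, $|\partial g^l|,|\partial\rho^l|,|\partial\nabla f|\lesssim n^{-1/2}$.*

*Proof.* The forward and backward recursions give the first claim. Hence the change $\Delta h^l$ of the preactivation satisfies $|\Delta h^l|\lesssim|\Delta|$. With the same notation for other changes,

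$$
\Delta\rho^l=\phi'(h^l+\Delta h^l)\,\Delta g^l+\big(\phi'(h^l+\Delta h^l)-\phi'(h^l)\big)g^l .
$$

The last term has norm at most $C|\Delta h^l||g^l|_\infty\lesssim|\Delta|/\sqrt n$. Also $|\Delta g^l|\lesssim|\Delta|/\sqrt n+|\Delta\rho^{l+1}|$. Induct downward from $\Delta\rho^{L+1}=0$, and substitute into the blocks of $\nabla f$. ∎

**Lemma A.3.** *Let $J$ be any matrix with $N$ rows. If $e=J^\top\zeta+\xi$ and $Je+\beta\zeta=\omega$, then*

$$
|e|\le|\xi|+\sqrt\kappa\,|\omega|_\infty,\qquad \sqrt N|\zeta|\le\sqrt\kappa\,|\xi|+\kappa|\omega|_\infty .
$$

*Proof.* With $G=(JJ^\top+\beta I)^{-1}$, we have $\zeta=G(\omega-J\xi)$ and $e=J^\top G\omega+(I-J^\top GJ)\xi$. The operator norms of $G$, $GJ$ and $I-J^\top GJ$ are at most $\beta^{-1}$, $\beta^{-1/2}$ and $1$. ∎

## B Proof of the General Upper Bound

### B.1 Comparison of the Stationarity Equations

Define

$$
\alpha=(JJ^\top+\beta I)^{-1}\mathbf y,\qquad u=J^\top\alpha=\theta^{\rm lin}_\infty-\theta_0,
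$$

$$
\gamma=(JJ^\top+\beta I)^{-1}J\nabla f(x'),\qquad v=\nabla f(x')-J^\top\gamma .
$$

Then $Ju+\beta\alpha=\mathbf y$, $Jv=\beta\gamma$ and $\mu(x')=\gamma\cdot\mathbf y$. Lemma A.3 gives

$$
|u|\le\sqrt\kappa,\qquad \sqrt N|\alpha|\le\kappa,\qquad |v|\lesssim1,\qquad \sqrt N|\gamma|\lesssim\sqrt\kappa . \tag{2}
$$

Let $\theta=\theta_0+\Delta$ be trained, and put $\alpha'=(\mathbf y-\tilde f(\mathbf x,\theta))/\beta$. Since $\mathcal L^\beta(\theta)\le N/2$, we have $|\Delta|\le\sqrt\kappa$ and $\sqrt N|\alpha'|\le\kappa$. Define the Taylor remainder

$$
R_x(\Delta)=f(x,\theta_0+\Delta)-f(x,\theta_0)-\nabla f(x)\cdot\Delta .
$$

By Lemma A.2, $|\nabla R_x(\Delta)|\lesssim\sqrt{\kappa/n}$ and $|R_x(\Delta)|\lesssim\tau$. Stationarity and the definition of $\alpha'$ read

$$
\Delta=J^\top\alpha'+\sum_i\alpha_i'\nabla R_{x_i}(\Delta),\qquad J\Delta+\beta\alpha'=\mathbf y-R_{\mathbf x}(\Delta). \tag{3}
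$$

Subtracting the equations for $(u,\alpha)$ and applying Lemma A.3 yields

$$
|\Delta-u|\lesssim\tau\sqrt\kappa,\qquad \sqrt N|\alpha'-\alpha|\lesssim\tau\kappa . \tag{4}
$$

The errors on the training inputs and at $x'$ are $\beta(\alpha-\alpha')$ and $\nabla f(x')\cdot(\Delta-u)+R_{x'}(\Delta)$. Together with Lemma A.1, this proves Theorem 4.1. ∎

### B.2 The Leading Term of the Error

Substituting (3) into $\mu(x')=\gamma\cdot\mathbf y$ and using $Jv=\beta\gamma$ gives the exact identity

$$
\tilde f(x',\theta)-\mu(x')=R_{x'}(\Delta)-\sum_i\gamma_iR_{x_i}(\Delta)+\sum_i\alpha_i'\,\nabla R_{x_i}(\Delta)\cdot v . \tag{5}
$$

Call the directions $su$, for $0\le s\le1$, and $\sqrt\kappa\,v$ *admissible*. They are locally Lipschitz functions of $\theta_0$.

**Lemma B.1.** *If $U$ is admissible, $x\in\mathcal X$ and $p^l=Dh^l(x)U$, then*

$$
|U|,\ |p^l|\lesssim\sqrt\kappa,\qquad |p^l|_\infty,\ |\partial U|,\ |\partial p^l|\lesssim\tau .
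$$

*Proof.* The first two bounds follow from (2). Also by (2), $U$ is a combination of the vectors $\nabla f(\bar x)$ with coefficients of $\ell_1$ norm $\lesssim\kappa$. The definition of $\Lambda$ then gives $|p^l|_\infty\lesssim\tau$.

Differentiating the equations for $u$ gives

$$
\partial u=J^\top\partial\alpha+(\partial J)^\top\alpha,\qquad J\partial u+\beta\,\partial\alpha=-(\partial J)u .
$$

Lemmas A.2 and A.3 yield $|\partial u|\lesssim\tau$. The same argument for $(v,-\gamma)$ yields $|\partial v|\lesssim\tau/\sqrt\kappa$.

Write $U^l$ and $U^l_b$ for the weight and bias blocks of $U$. Then $p^1=U^1x+U^1_b$ and

$$
p^{l+1}=n^{-1/2}\big[U^{l+1}x^l+W^{l+1}(\phi'(h^l)p^l)\big]+U_b^{l+1}. \tag{6}
$$

Differentiating gives $|\partial p^{l+1}|\lesssim|\partial U|+\sqrt{\kappa/n}+|p^l|_\infty+|\partial p^l|$. The last bound follows by induction. ∎

For admissible $U,V$, put $p^l=Dh^l(x)U$ and $q^l=Dh^l(x)V$, and define

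$$
T_x(U,V)=\sum_{l=1}^L\Big\{g^l\cdot\big[(\phi'(h^l+p^l)-\phi'(h^l))q^l\big]
+n^{-1/2}\rho^{l+1}\cdot\big[V^{l+1}(\phi'(h^l)p^l)+U^{l+1}(\phi'(h^l)q^l)\big]\Big\}.
$$

**Lemma B.2.** *Let $U,V$ be admissible. If $|\Delta|\le\sqrt\kappa$ and $|\Delta-U|,|\Delta'-V|\lesssim\tau\sqrt\kappa$, then*

$$
|\nabla R_x(\Delta)\cdot\Delta'-T_x(U,V)|\lesssim\tau^2 .
$$

*Proof.* The changes in the forward pass satisfy

$$
\Delta h^{l+1}=n^{-1/2}\big[\Delta^{l+1}x^l+W^{l+1}\Delta x^l+\Delta^{l+1}\Delta x^l\big]+\Delta_b^{l+1}. \tag{7}
$$

Taking inner products with $\rho^{l+1}$ and telescoping gives

$$
R_x(\Delta)=\sum_l\Big\{g^l\cdot\big[\Delta x^l-\phi'(h^l)\Delta h^l\big]+n^{-1/2}\rho^{l+1}\cdot\Delta^{l+1}\Delta x^l\Big\}.
$$

Let $\hat h^l=h^l+\Delta h^l$ and $\hat q^l=Dh^l(x,\theta_0+\Delta)\Delta'$. Differentiating in the direction $\Delta'$ gives

$$
\nabla R_x(\Delta)\cdot\Delta'=\sum_l\Big\{g^l\cdot\big[(\phi'(\hat h^l)-\phi'(h^l))\hat q^l\big]
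+n^{-1/2}\rho^{l+1}\cdot\big[(\Delta')^{l+1}\Delta x^l+\Delta^{l+1}(\phi'(\hat h^l)\hat q^l)\big]\Big\}. \tag{8}
$$

The Lipschitz assumptions imply

$$
|\Delta x^l-\phi'(h^l)p^l|\le C|\Delta h^l-p^l|+C|p^l|_\infty|p^l|,
$$

$$
|\phi'(\hat h^l)\hat q^l-\phi'(h^l)q^l|\le C|\hat q^l-q^l|+C|q^l|_\infty|\Delta h^l| .
$$

Compare (7) and its derivative with (6). The terms containing two increments are $\lesssim\kappa/\sqrt n=\tau$. By induction on $l$, the quantities $|\Delta h^l-p^l|$ and $|\hat q^l-q^l|$, and both left-hand sides above, are $\lesssim\tau\sqrt\kappa$.

Each term of (8) is a bilinear form of norm $\lesssim n^{-1/2}$ in two factors of norm $\lesssim\sqrt\kappa$. Replacing these factors by their counterparts in $T_x$ therefore costs $\lesssim n^{-1/2}\sqrt\kappa\cdot\tau\sqrt\kappa=\tau^2$. ∎

For trained $\theta$, we combine this with (4) and $R_x(\Delta)=\int_0^1\nabla R_x(s\Delta)\cdot\Delta\,ds$ to obtain

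$$
\Big|R_x(\Delta)-\int_0^1T_x(su,u)\,ds\Big|\lesssim\tau^2,\qquad
|\nabla R_x(\Delta)\cdot V-T_x(u,V)|\lesssim\tau^2 . \tag{9}
$$

The same estimates hold with $u$ in place of $\Delta$.

## C Proof of the Lower Bound for Zero Biases

We take $x'$ to be a small constant and $\ell\le x'^2$. The $O(\cdot)$ constants below are absolute, and $o(1)$ is in probability. By the assumption on $n$, $\Lambda^C\tau=o(1)$. By (4), (5) and (9),

$$
\tilde f(x',\theta)-\mu(x')=R_{x'}(u)-\sum_i\gamma_iR_{x_i}(u)+\sum_i\alpha_i\nabla R_{x_i}(u)\cdot v+o(\tau\sqrt\kappa). \tag{10}
$$

**First step: the linear problem.** For a parameter vector $z$, let $z_j$ be its $(a_j,w_j,b_j)$ block, and define

$$
|z|_*=|z|+n^{1/6}\Big(\sum_j|z_j|^3\Big)^{1/3}.
$$

All vector errors in this appendix are measured in this norm. We work on the event that the required empirical moments of $(a_j,w_j)$ are bounded, which has probability tending to one.

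Write $w^-=\min(w,0)$. ELU satisfies $\phi(t)=t+O(t^2)$ and $\phi'(t)=1+t^-+O(t^2)$. Hence, for $0\le x\le1$,

$$
\nabla f(x)=e+xe'+O(x^2),\qquad e_j=\frac{(0,0,a_j)}{\sqrt n},\qquad e'_j=\frac{(w_j,a_j,a_jw_j^-)}{\sqrt n}.
$$

The output-bias coordinates of $e$ and $e'$ are $1$ and $0$.

Choose $\nu$ so that $z=e'+\nu e$ is orthogonal to $e$, and let $k=|z|^2$. By the law of large numbers,

$$
|e|^2\to2,\qquad \nu\to\nu_0=1/\sqrt{8\pi}<0.2,\qquad k\le|e'|^2\to5/2 .
$$

Parametrize coefficient vectors as $\zeta=(A+\nu B-B/\ell,\ B/\ell)$. Then

$$
J^\top\zeta=Ae+B(z+O(\ell)),\qquad \mathbf y\cdot\zeta=B/\ell .
$$

In the coordinates $(A,B)$, the quadratic form $JJ^\top+\ell^2I$ has matrix $\operatorname{diag}(|e|^2,k+2)+O(\ell)$. Also $\nabla f(x')=(1-\nu x')e+x'z+O(x'^2)$. Solving the two linear systems, with $s_*=1/(\ell(k+2))$, gives

$$
\alpha=\frac{s_*}{\ell}\big[(-1,1)+O(\ell)\big],\qquad u=s_*[z+O(\ell)],
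$$

$$
\gamma=x's_*\big[k(-1,1)+O(x')\big],\qquad v=\frac{2x'}{k+2}[z+O(x')]. \tag{11}
$$

**Second step: the curvature along $z$.** Let $\xi_j=w_j^-+\nu$. For almost every $s$,

$$
\sqrt n\,\frac{d^2}{ds^2}R_x(sz)=\frac1n\sum_j\Big[\Big(a_j+\frac{sw_j}{\sqrt n}\Big)a_j^2(\xi_j+x)^2\phi''(t_j)+2w_ja_j(\xi_j+x)\phi'(t_j)\Big],
$$

where $t_j=w_jx+sa_j(\xi_j+x)/\sqrt n$. For $0<s\le s_*$ we have $s/\sqrt n\le\ell\tau$. The following limits are uniform over such $s$.

At $x=\ell$, the numbers $t_j$ and $w_j\ell$ have the same sign unless $|w_j|\le\tau|a_j|(|\xi_j|+1)$. The exceptional neurons form a vanishing fraction, and they contribute $o(1)$ by Cauchy–Schwarz. Since $\phi''$ is Lipschitz on each half-line, we may set $s=0$ at a cost of $o(1)$. Replacing $\nu$ by $\nu_0$ also costs $o(1)$. The summands are then independent and odd in $a_j$, so their average tends to $0$.

At $x=0$, use $\phi''(t)=\mathbf 1_{t<0}+O(|t|)$ and $\phi'(t)=1+O(|t|)$. With $\xi=w^-+\nu_0$, the average tends to

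$$
Q=\mathbb E[a^3\xi^2\mathbf 1_{a\xi<0}]
=\mathbb E[a^3\mathbf 1_{a>0}]\big(\mathbb E[\xi^2\mathbf 1_{\xi<0}]-\mathbb E[\xi^2\mathbf 1_{\xi>0}]\big).
$$

The first term in parentheses is at least $0.64\,\mathbb P(w<-1)>0.1$, and the second is at most $0.04$. Thus $Q>0$. Integrating in $s$ gives, for $x\in\{0,\ell\}$,

$$
R_x(s_*z)=\frac{s_*^2}{2\sqrt n}\big(Q\mathbf 1_{x=0}+o(1)\big),\qquad
\nabla R_x(s_*z)\cdot z=\frac{s_*}{\sqrt n}\big(Q\mathbf 1_{x=0}+o(1)\big). \tag{12}
$$

**Third step: the error.** The Hessian of $a\phi(wx+b)$ has norm at most $C(1+|a|)$. By Hölder's inequality, for $|\Delta_1|_*,|\Delta_2|_*=O(1/\ell)$,

$$
|(\nabla R_x(\Delta_1)-\nabla R_x(\Delta_2))\cdot V|\le Cn^{-1/2}|\Delta_1-\Delta_2|_*|V|_* .
$$

This controls the error terms in (11), and it shows that $R_{x'}(u)=O(\tau)$. Substituting (11) and (12) into (10) gives

$$
\tilde f(x',\theta)-\mu(x')=\frac{x's_*^3}{\sqrt n}\Big[Q\Big(\frac k2-2\Big)+O(x')+o(1)\Big].
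$$

For a small enough constant $x'$, the bracket is at most $-Q/2$ with probability tending to one. Since $s_*\asymp\sqrt\kappa$, this proves the bound at $x'$.

The same error equals $\nabla f(x')\cdot(\Delta-u)+O(\tau)$, and $|\nabla f(x')|=O(1)$. For small enough $\ell_0$, the bound on the parameters follows.

Finally, apply (5) at the test input $\ell$, where $\gamma=\mathbf y-\beta\alpha$ and $v=\beta u$. Using (4), (9), (11) and (12),

$$
\tilde f(\ell,\theta)-\mu(\ell)=\beta\sum_i\alpha_i\big[R_{x_i}(u)+\nabla R_{x_i}(u)\cdot u\big]+o(\tau)
=-\frac{3s_*^2}{2(k+2)\sqrt n}\big[Q+O(\ell)+o(1)\big].
$$

This completes the proof of Theorem 4.2. ∎

## D Proof of the Upper Bound for Random Biases

We use two standard inequalities. Let $X\sim\mathcal N(0,\sigma^2I_n)$. For a function $F$ and a vector field $Z$ in the Gaussian Sobolev space $W^{1,2}$,

$$
\operatorname{Var}F\le\sigma^2\mathbb E|\nabla F|^2,\qquad
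\mathbb E\big(\sigma^{-2}X\cdot Z-\operatorname{div}Z\big)^2\le\sigma^{-2}\mathbb E|Z|^2+\mathbb E|DZ|^2. \tag{13}
$$

The first is the Gaussian Poincaré inequality. The second is the $L^2$ bound for the divergence operator (Nualart, 2006, Proposition 1.3.1). The functions below are locally Lipschitz, and they and their derivatives grow polynomially, so both inequalities apply.

**Lemma D.1.** *For admissible $U,V$ and $x\in\mathcal X$, $\ \mathbb E\,T_x(U,V)^2\le C(\log n)^c\tau^4$.*

*Proof.* Let $\Phi(h,p)=\phi(h+p)+\phi(h-p)-2\phi(h)$. Its partial derivatives $\Phi_h,\Phi_p$ exist, and

$$
|\Phi|\le Cp^2,\qquad |\Phi_h|,|\Phi_p|\le C|p| .
$$

Moreover,

$$
\phi'(h+p)-\phi'(h)=\tfrac12\big[\phi'(h+p)-\phi'(h-p)\big]+\tfrac12\Phi_h(h,p).
$$

Accordingly, write

$$
T_x=T^{\rm odd}+\tfrac12\sum_lT^l,\qquad T^l=\sum_jg_j^lq_j^l\,\Phi_h(h_j^l,p_j^l).
$$

**First step: the odd part.** Replace $a$ by $-a$. The hidden blocks of $\nabla f$ change sign and the output blocks do not. Hence $\hat\Theta$, $\alpha$ and $\gamma$ are unchanged. For $l\le L$, each of $g^l,\rho^l,p^l,q^l,U^l,V^l$ changes sign. The quantities $h^l,\rho^{L+1},U^{L+1},V^{L+1}$ are unchanged.

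Every term of $T^{\rm odd}$ therefore changes sign, and its mean given the hidden parameters is zero.

Now differentiate in a unit direction of $a$. This does not move any hidden preactivation. By Lemmas A.2 and B.1,

$$
|\partial T^{\rm odd}|\lesssim\sum_l\Big(|\partial g^l||p^l|_\infty|q^l|+|g^l|_\infty\big(|\partial p^l||q^l|+|p^l||\partial q^l|\big)\Big)+\frac\kappa n+\frac{\tau\sqrt\kappa}{\sqrt n}\lesssim\tau^2 .
$$

The last two terms bound the derivatives of the terms containing $\rho^{l+1}$. The Poincaré inequality in $a$ and Lemma A.1 give the required bound for $T^{\rm odd}$.

**Second step: the remaining part.** Fix a layer and drop its index. Condition on all parameters except its biases $b$. Define the vector field

$$
Z_j=g_jq_j\Phi(h_j,p_j).
$$

Since $\partial h_j/\partial b_j=1$,

$$
T^l=\operatorname{div}_bZ-\sum_j\Big[\Phi(h_j,p_j)\,\partial_{b_j}(g_jq_j)+g_jq_j\Phi_p(h_j,p_j)\,\partial_{b_j}p_j\Big].
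$$

Lemmas A.2 and B.1 give $|g_jq_j|,|\nabla_b(g_jq_j)|\lesssim\tau/\sqrt n$ and $|\nabla_bp_j|\lesssim\tau$. The sum is therefore

$$
\lesssim\frac{\tau}{\sqrt n}\sum_j\big(p_j^2+|p_j||q_j|\big)\lesssim\tau^2 .
$$

In the same way $\sum_j|Z_j|\lesssim\tau^2$, so $|Z|\lesssim\tau^2$ and $|b\cdot Z|\lesssim\tau^2$. Finally, $|\nabla_bZ_j|\lesssim\tau|p_j|/\sqrt n$, so

$$
|D_bZ|\lesssim\tau\sqrt{\kappa/n}\le\tau^2 .
$$

The second inequality in (13) and Lemma A.1 give the required bound for $T^l$. ∎

*Proof of Theorem 5.1.* Insert (9) into (5), and use (2) and $\sqrt N|\alpha'|\le\kappa$. Every trained $\theta$ satisfies

$$
|\tilde f(x',\theta)-\mu(x')|\lesssim\sqrt\kappa\left[\tau^2+\int_0^1\Big(|T_{x'}(su,u)|+\frac{|T_{\mathbf x}(su,u)|}{\sqrt N}\Big)ds+\frac{|T_{\mathbf x}(u,\sqrt\kappa v)|}{\sqrt N}\right].
$$

The right-hand side does not depend on $\theta$. By Lemmas A.1 and D.1 and Cauchy–Schwarz, its expectation, including the hidden power of $\Lambda$, is at most $C(\log n)^c\sqrt\kappa\,\tau^2$. Markov's inequality completes the proof. ∎

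## E Proof of the Lower Bound for Random Biases

Here $\kappa=\ell^{-2}$. Write $\vartheta=(a,w,b)\in\mathbb R^5$ for the parameters of one neuron, and $\pi_0$ for the standard Gaussian density. In pointwise estimates, $O(\cdot)$ allows a fixed polynomial factor in $|\vartheta|$.

Set $\psi_x(\vartheta)=a\phi(w\cdot x+b)$ and $\psi=\frac18\sum_iy_i\psi_{x_i}$. Define the vectors $k_r$ by

$$
z_r=k_r\cdot\vartheta=(w_1,w_2)\cdot c_r+b .
$$

Then $k_1+k_3=k_2+k_4$. Any three of the $k_r$ are linearly independent, with the same Gram determinant $G>0$.

With $\Gamma=\frac\varepsilon4a\sin w_3$, we have $\psi=\ell A-\ell^2B$, where

$$
A=\frac{aw_3}8\sum_r\int_{-1}^1\phi_0'(z_r+\sigma\ell w_3)\,d\sigma,\qquad B=\Gamma\sum_r\sin(z_r/\ell).
$$

Consequently,

$$
\nabla\psi=\ell\Big[\nabla A-\Gamma\sum_r\cos(z_r/\ell)k_r\Big]+O(\ell^2),\qquad
\nabla^2\psi=\Gamma\sum_r\sin(z_r/\ell)\,k_rk_r^\top+O(\ell). \tag{14}
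$$

### E.1 The Response of One Neuron

If the residuals equal $s\mathbf y$, the stationarity equation of each neuron is $\vartheta=\vartheta_0+s\tau\nabla\psi(\vartheta)$. We first study this equation.

Let $\hat\psi=\chi(|\vartheta|/\log n)\psi$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. For $|t|\le\tau$, the assumption on $n$ gives

$$
|t|\,\|\nabla^2\hat\psi\|_{\rm op}\le\tfrac12,\qquad |t\nabla\hat\psi|\le1/\log n
$$

everywhere. Thus $S_t(\vartheta)=\vartheta-t\nabla\hat\psi(\vartheta)$ is a diffeomorphism. For $\vartheta_0\sim\pi_0$, the point $S_t^{-1}\vartheta_0$ has density

$$
\pi_t(\vartheta)=\pi_0(S_t\vartheta)\det(I-t\nabla^2\hat\psi)=\pi_0(S_t\vartheta)\sum_{k=0}^5(-t)^ke_k(\nabla^2\hat\psi), \tag{15}
$$

where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues. We have $\pi_0(S_t\vartheta)\le C\pi_0(\vartheta)$, and each $t$-derivative of this factor contributes $O(\ell)$. Removing the cutoff from any Gaussian expectation below changes it by less than any power of $1/n$.

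For $F$ odd in $a$, let $M_F(t)=\int F\pi_t$. The reflection $a\mapsto-a$ shows that $M_F$ is odd in $t$. Also $M_F'(0)=\mathbb E[\nabla F\cdot\nabla\hat\psi]$.

We will use the following fact. If $H$ and $\nabla H$ are $O(1)$ and $k\ne0$ is fixed, then one integration by parts gives

$$
\mathbb E[He^{ik\cdot\vartheta/\ell}]=O(\ell). \tag{16}
$$

By (14) and the Cauchy–Binet formula, $e_k(\nabla^2\psi)$ equals, up to $O(\ell)$, a combination of products of $k$ *distinct* sines $\sin(z_r/\ell)$. The coefficients are $\Gamma^k$ times the corresponding Gram determinants.

**Slowly varying observables.** Suppose that the derivatives of $F$ up to order four are $O(1)$. Since $\mathbb EF=0$,

$$
M_F(t)=\int[F(\vartheta)-F(S_t\vartheta)]\,\pi_t(\vartheta)\,d\vartheta .
$$

The bracket is $O(t\ell)$, and its $k$-th $t$-derivative is $O(\ell^k)$. By Taylor's theorem, for $0\le t\le\tau$,

$$
M_F(t)=tM_F'(0)+t^3\,\mathbb E\big[(\nabla F\cdot\nabla\psi)\,e_2(\nabla^2\psi)\big]+O(\ell^2t^3+\ell t^4).
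$$

The leading terms of the expectation have frequencies $\pm k_r\pm k_{r'}$ with $r\ne r'$, or $\pm k_r\pm k_{r'}\pm k_{r''}$. The former are nonzero. The latter have an odd $b$-coordinate, so they are nonzero too. By (14) and (16), the expectation is $O(\ell^2)$. Hence

$$
M_F(t)=tM_F'(0)+o(\ell t^3). \tag{17}
$$

**Oscillating observables.** If only $F=O(1)$, then (15) gives

$$
M_F(t)=tM_F'(0)-t^3\,\mathbb E[F\,e_3(\nabla^2\psi)]+o(t^3). \tag{18}
$$

Take $F=B$. Products with a repeated sine have no zero frequency, since any three $k_r$ are independent. The product of all four sines occurs four times. Its zero-frequency coefficient is $1/8$, because $z_1+z_3=z_2+z_4$. Therefore

$$
\mathbb E[B\,e_3(\nabla^2\psi)]\to K_3:=\tfrac12G\,\mathbb E\Gamma^4>0 .
$$

Now define

$$
K_1=\ell^{-2}\mathbb E|\nabla\psi|^2=O(1),\qquad K'=\ell^{-1}\mathbb E[\nabla\psi_{x'}\cdot\nabla\psi].
$$

Apply (17) to $A$ and $a\phi_0(z')$, and (18) to $B$ and $a\cos(z'/\ell)$. Uniformly in $s\in[0,1]$,

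$$
\sqrt n\,M_\psi(s\tau)=s\big[K_1+s^2\tau^2K_3+o(\tau^2)\big],\qquad
\sqrt n\,M_{\psi_{x'}}(s\tau)=s\sqrt\kappa\,\big[K'+o(\tau^2)\big]. \tag{19}
$$

By (14) and (16), and the symmetry between the four corners,

$$
K'\to\mathbb E\big[\nabla(a\phi_0(z'))\cdot\nabla(aw_3\phi_0'(z))\big]=K_*>0 .
$$

For the last equality, integrate by parts in $w_3$. The coordinates $a$ and $w_3$ each contribute $\frac12\mathbb E[\phi_0'(z)\phi_0'(z')]$, and $b$ contributes $\frac12\mathbb E[\phi_0''(z)\phi_0''(z')]$.

By (19) and continuity, there is $s\in(0,1)$ with $s+\sqrt nM_\psi(s\tau)=1$. With $s_0=1/(1+K_1)$, it satisfies

$$
s_0-s=s_0^4K_3\tau^2(1+o(1))\ge c\tau^2 . \tag{20}
$$

### E.2 Transfer to the Finite Network

Define $\bar\theta$ by applying $S_{s\tau}^{-1}$ to each initial neuron and leaving the output bias unchanged.

The function $\hat\psi$ is invariant under quarter turns of $(w_1,w_2)$ and under $(a,w_3)\mapsto(-a,-w_3)$. Hence

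$$
\mathbb E\tilde f(x_i,\bar\theta)=y_i\sqrt nM_\psi(s\tau)=(1-s)y_i .
$$

The neurons are independent, and each moves by $O(\tau\ell)$. So $|\bar\theta-\theta_0|=O_P(\sqrt\kappa)$, and each $\tilde f(x,\bar\theta)$ has variance $O(\kappa/n)$.

With probability tending to one, all neurons of $\bar\theta$ have norm below $\log n$, so the cutoff is inactive. Let $\bar\alpha=s\mathbf y/\beta$, and let $\bar J$ be the Jacobian at $\bar\theta$. Using $\sum_iy_i=0$ for the output bias, we have

$$
\bar\theta-\theta_0=\bar J^\top\bar\alpha,\qquad \tilde f(\mathbf x,\bar\theta)+\beta\bar\alpha=\mathbf y+O_P(\sqrt{\kappa/n}).
$$

On the same event, since there is one hidden layer and $\max_j|\bar a_j|\le\log n$, every $\theta$ satisfies

$$
|\nabla f(x,\theta)-\nabla f(x,\bar\theta)|\le C\frac{\log n}{\sqrt n}|\theta-\bar\theta| .
$$

Let $\theta$ be trained and put $e=\theta-\bar\theta$. Subtract the two sets of stationarity equations, and apply Lemma A.3 with $\bar J$:

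$$
|e|\le C\tau(\log n)|e|+C\sqrt{\kappa/n}\,(\log n)|e|^2+O_P(\tau).
$$

Since $|e|=O_P(\sqrt\kappa)$ and $\tau\log n\to0$, we obtain $|e|=O_P(\tau)$, uniformly over trained $\theta$. By (19),

$$
\tilde f(x',\theta)=s\sqrt\kappa\,K'+o(\sqrt\kappa\,\tau^2)+O_P(\tau).
$$

For the linearized network, use $\bar\alpha=s_0\mathbf y/\beta$ and $\bar u=J^\top\bar\alpha$. The prediction $\nabla f(x)\cdot\bar u$ has variance $O(\kappa/n)$. Its mean is $(1-s_0)y_i$ at $x_i$ and $s_0\sqrt\kappa K'$ at $x'$. Thus $s_0\sqrt\kappa K'$ is exactly the posterior mean for the analytical NTK, and Lemma A.3 gives

$$
\mu(x')=s_0\sqrt\kappa\,K'+O_P(\tau).
$$

Since $n=o(\kappa^3)$, we have $\tau=o(\sqrt\kappa\,\tau^2)$. Subtracting the two predictions and using (20) proves Theorem 5.2. ∎

## F A Single Activation and Distinct Inputs

Fix $n$, $N$, $\beta$, the labels and $\theta_0$, with $m=0$. Trained points lie in the compact ball $|\theta-\theta_0|\le\sqrt\kappa$. Suppose that the inputs converge, and that $\phi$ and $\phi'$ converge uniformly. Then every limit of trained points is trained, and $\mu(x')$ converges.

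The smallest error over trained points is therefore lower semicontinuous in the inputs and the activation. By Fatou's lemma, so is the probability that this error exceeds a given number. In particular, a small enough perturbation makes repeated inputs distinct and preserves the lower bounds, as claimed in Remark 5.4.

*Proof of Corollary 5.3.* Start from softplus and define

$$
\phi_k(z)=\phi_{k-1}(z)+\varepsilon_k\ell_k^2\cos(z/\ell_k),\qquad \ell_k\le1/k .
$$

Keep $\sum_k\varepsilon_k$ small enough that every $\phi_k$ satisfies (1).

Given $\phi_{k-1}$ and $\varepsilon_k$, apply Theorem 5.2 with $\phi_{k-1}$ as the base activation. At width $\lfloor\kappa^{5/2}/\log\kappa\rfloor$, its lower bound tends to infinity as $\ell\to0$. Choose $\ell_k$ so that the smallest error exceeds $k$ with probability at least $1-1/k$.

By semicontinuity, this probability is at least $1-2/k$ throughout a closed $C^1$ ball around $\phi_k$. Choose all later $\varepsilon_j$ small enough that the sequence stays in this ball. The sequence converges in $C^2$, and its limit lies in every one of these balls. ∎
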